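\documentclass[11pt, letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{rmk}{Remark}
\newcommand{\T}{^{\mathrm{T}}}
\allowdisplaybreaks

\title{\Large A short proof of local input-to-state stability for a partition-based distributed extended Kalman filter under weak coupling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short, self-contained proof of the stability theorem of Li, Law and Yin for their partition-based distributed extended Kalman filter. The assumptions are theirs: uniform bounds on the Jacobians, weights and covariances, quadratic linearization errors, weak coupling, and bounded noise. First, the Cauchy--Schwarz inequality is applied once to the covariance update. Second, three substitutions in the resulting inequality bound the gain, the local error dynamics, and the coupling. Then, a scalar induction gives an exponential input-to-state bound for sufficiently small initial error and noise. The original statement does not display the restriction on the noise, although its proof is also local. A scalar example shows that the conclusion is false if either restriction is removed.
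\end{abstract}

\noindent{\bf Keywords:} Distributed state estimation, extended Kalman filter, input-to-state stability, least squares

\section*{Introduction}

In partition-based estimation, each subsystem of a large process has a filter that estimates only the states of that subsystem. The error of one filter enters the predictions of the others, so a stability proof has to control both the local errors and their interaction. For linear systems, Kalman-type designs were analyzed in Farina and Carli \cite{farina} and in Hu et al \cite{hu}. In Li et al \cite{li}, a distributed extended Kalman filter (DEKF) was introduced for nonlinear processes. Theorem 1 of that work states that, under boundedness and weak coupling assumptions and from a small initial error, the estimation error is input-to-state stable (ISS). The related analysis in Li and Yin \cite{liyin} concerns a different, moving horizon estimator.

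The only proof of this theorem known to us is the one in \cite{li}. It uses the inverse-covariance Lyapunov function of Deyst and Price \cite{deyst} and follows the treatment of the centralized filter in Reif et al \cite{reif} and Rapp and Nyman \cite{rapp}. The gain is bounded from above and below through its explicit formula. Matrix inequalities are then inverted, and the matrix inversion lemma connects them to the coupling condition. The cross terms of the Lyapunov function are handled by two lemmas quoted from \cite{rapp}, and the conclusion is drawn from the ISS-Lyapunov theorem of Jiang and Wang \cite{jiang}.

In this paper, we prove the theorem without these four quoted results, without a lower bound on the gain, and without inverting a matrix inequality. There are three steps: 1) one Cauchy--Schwarz inequality is obtained from the covariance update; 2) all the matrix estimates are read off from it by substitution; 3) the weighted error norm is used in place of its square, so that the triangle inequality disposes of the noise and the nonlinearity. The result holds for small initial error and small noise. Case study I shows that both restrictions are necessary. Case study II shows that the way the lower bound on the gain is used in \cite{li} is not justified by the assumptions, so avoiding it also closes a gap.

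Several ideas come from earlier work. The weighted norm, the rewriting of the local update in Joseph form \cite{bucy}, and the splitting into diagonal and off-diagonal parts are as in \cite{li}, where inequality \eqref{eq:margin} below also appears. Lemma \ref{lem} expresses the classical least-squares meaning of the inverse covariance \cite{jazwinski}. That viewpoint was recently used in Rawlings et al \cite{rawlings} to avoid Riccati algebra for the centralized linear filter. The substitution that gives \eqref{eq:decay} is a one-step version of the invariance under feedback studied in Anderson and Moore \cite{anderson} and used in \cite{hu}. Contraction of the centralized extended Kalman filter in the inverse-covariance metric was studied in Bonnabel and Slotine \cite{bonnabel}. Our contribution is the reduction of the distributed analysis to a single inequality, together with the two examples.

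\section*{Preliminaries}

\subsection*{Notation}

We write $\|\cdot\|$ for the Euclidean norm and its induced matrix norm, and $\|z\|_{P}=(z\T Pz)^{1/2}$ for positive definite $P$. Symmetric matrices are compared in the semidefinite order. The symbols $\mathrm{col}\{\cdot\}$ and $\mathrm{diag}\{\cdot\}$ stack blocks vertically and diagonally. For a matrix $A$ partitioned by subsystems, $A_{ij}$ is a block and $A_{[:,i]}$ is the $i$th block column. The classes $\mathcal{K}_\infty$ and $\mathcal{KL}$ have their usual meaning \cite{jiang}.

\subsection*{System description}

The process has $n$ subsystems, with state $x_k=\mathrm{col}\{x_k^1,\ldots,x_k^n\}$ and model
\begin{equation}\label{eq:model}
x_{k+1}=f(x_k)+w_k,\qquad y_k=h(x_k)+v_k,
\end{equation}
where $h(x)=\mathrm{col}\{h_1(x^1),\ldots,h_n(x^n)\}$. The subsystems interact through $f$.

\subsection*{Distributed extended Kalman filter}

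Stacking the $n$ local filters of \cite{li} gives, for $k\geq1$,
\begin{equation}\label{eq:filter}
\hat x_{k|k-1}=f(\hat x_{k-1|k-1}),\qquad
\hat x_{k|k}=\hat x_{k|k-1}+L_k\big(y_k-h(\hat x_{k|k-1})\big),
\end{equation}
where $L_k=\mathrm{col}\{L_{1,k},\ldots,L_{n,k}\}$. Let $A_k$ be the Jacobian of $f$ at $\hat x_{k|k}$. Let $C_k$ be the Jacobian of $h$ at $\hat x_{k|k-1}$, which is block diagonal. Put $B_{i,k}=C_kA_{[:,i],k-1}$. Given weights $Q_i$ and $R$ and an initial matrix $P_{i,0|0}$, filter $i$ computes
\begin{subequations}\label{eq:riccati}
\begin{align}
Z_{i,k}&=B_{i,k}P_{i,k-1|k-1}A_{ii,k-1}\T+C_{[:,i],k}Q_i,\\
M_{i,k}&=B_{i,k}P_{i,k-1|k-1}B_{i,k}\T+C_{[:,i],k}Q_iC_{[:,i],k}\T+R,\\
L_{i,k}&=Z_{i,k}\T M_{i,k}^{-1},\\
P_{i,k|k}&=A_{ii,k-1}P_{i,k-1|k-1}A_{ii,k-1}\T+Q_i-L_{i,k}Z_{i,k}.
\end{align}
\end{subequations}
We set $\Pi_{i,k|k}=P_{i,k|k}^{-1}$, $\Pi_{k|k}=\mathrm{diag}\{\Pi_{1,k|k},\ldots,\Pi_{n,k|k}\}$, and
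\[
F_k=(I-L_kC_k)A_{k-1},\qquad H_{ii,k}=I-L_{i,k}C_{[:,i],k}.
\]
The diagonal blocks of $F_k$ are $F_{ii,k}=A_{ii,k-1}-L_{i,k}B_{i,k}$. Let $F_{d,k}=\mathrm{diag}\{F_{11,k},\ldots,F_{nn,k}\}$ and $F_{o,k}=F_k-F_{d,k}$.

\section*{Error dynamics for the DEKF}

In this section, we write the errors $e_{k|k}=x_k-\hat x_{k|k}$ and $e_{k|k-1}=x_k-\hat x_{k|k-1}$ as a linear recursion in which the linearization errors are counted as noise. The five assumptions in this paper are those of \cite{li}, with the same numbering.

\begin{assumption}\label{as:smooth}
The maps $f$ and $h$ are of class $C^2$.
\end{assumption}

The linearization errors are
\[
\phi_k=f(x_k)-f(\hat x_{k|k})-A_ke_{k|k},\qquad
\varphi_k=h(x_k)-h(\hat x_{k|k-1})-C_ke_{k|k-1}.
\]

\begin{proposition}\label{prop:error}
Let Assumption \ref{as:smooth} hold, and put $\omega_k=\phi_{k-1}+w_{k-1}$ and $\xi_k=C_k\omega_k+\varphi_k+v_k$. Then, for $k\geq1$,
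\begin{equation}\label{eq:error}
e_{k|k-1}=A_{k-1}e_{k-1|k-1}+\omega_k,\qquad
e_{k|k}=F_ke_{k-1|k-1}+\omega_k-L_k\xi_k.
\end{equation}
\end{proposition}

\begin{proof}
Subtracting the prediction in \eqref{eq:filter} from \eqref{eq:model} gives the first identity. Hence
\[
y_k-h(\hat x_{k|k-1})=C_ke_{k|k-1}+\varphi_k+v_k=C_kA_{k-1}e_{k-1|k-1}+\xi_k.
\]
Subtracting $L_k$ times this vector from $e_{k|k-1}$ gives the second.
\end{proof}

\section*{Stability analysis}

In this section, we prove the theorem. We begin with the notion of stability and the bounds on the filter matrices.

\begin{definition}
The estimation error is locally ISS if there are $\delta_0,\delta_1>0$, $\beta\in\mathcal{KL}$ and $\gamma\in\mathcal{K}_\infty$ such that
\[
\|e_{k|k}\|\leq\beta(\|e_{0|0}\|,k)+\gamma(\bar w+\bar v),\qquad k\geq0,
\]
whenever $\|e_{0|0}\|<\delta_0$ and the sequences $w_k$ and $v_k$ have norm bounds $\bar w$ and $\bar v$ with $\bar w+\bar v\leq\delta_1$.
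\end{definition}

\begin{assumption}\label{as:bounds}
With positive constants independent of $i$, $j$ and $k$,
\begin{gather*}
\underline a\leq\|A_{ii,k}\|\leq\bar a,\qquad \|A_{ij,k}\|\leq\bar a,\qquad \underline c\leq\|C_{[:,i],k}\|\leq\bar c,\\
\underline qI\leq Q_i\leq\bar qI,\qquad \underline rI\leq R\leq\bar rI,\qquad \underline pI\leq P_{i,k|k}\leq\bar pI.
\end{gather*}
\end{assumption}

In the next two statements, $i$ and $k\geq1$ are fixed and the indices are dropped. Thus $A=A_{ii,k-1}$, $C=C_{[:,i],k}$, $F=F_{ii,k}$, $H=H_{ii,k}$, and likewise for $B$, $Z$, $M$, $L$ and $Q$. We write $P=P_{i,k-1|k-1}$ and $P_+=P_{i,k|k}$, with inverses $\Pi$ and $\Pi_+$.

\begin{lemma}\label{lem}
Under Assumption \ref{as:bounds}, all vectors $a$, $b$, $c$ of compatible sizes satisfy
\begin{equation}\label{eq:key}
\|Fa+Hb+Lc\|_{\Pi_+}^2\leq\|a\|_{\Pi}^2+\|b\|_{Q^{-1}}^2+\|c\|_{R^{-1}}^2.
\end{equation}
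\end{lemma}

\begin{proof}
Since $F=A-LB$, $H=I-LC$ and $LM=Z\T$,
\[
FPF\T+HQH\T+LRL\T=APA\T+Q-LZ-Z\T L\T+LML\T=P_+.
\]
Let $g=Fa+Hb+Lc$ and $\ell=\Pi_+g$, and let $J$ be the right-hand side of \eqref{eq:key}. By the Cauchy--Schwarz inequality with weight $\mathrm{diag}\{P,Q,R\}$,
\[
\|g\|_{\Pi_+}^2=(F\T\ell)\T a+(H\T\ell)\T b+(L\T\ell)\T c
\leq(\ell\T P_+\ell)^{1/2}J^{1/2}=\|g\|_{\Pi_+}J^{1/2}.\qedhere
\]
\end{proof}

When $F$ is invertible, the matrix that measures the admissible coupling in \cite{li} is
\begin{equation}\label{eq:T}
T_{ii,k}=\Pi GN^{-1}G\T\Pi,\qquad\text{where } G=F^{-1}L,\quad N=R^{-1}+G\T\Pi G.
\end{equation}

\begin{proposition}\label{prop:three}
Let Assumption \ref{as:bounds} hold, let $F$ be invertible, and put $\mu=\big(\bar p/\underline q+\bar p\bar c^2/\underline r\big)^{-1}$. Then, for all $\xi$ and $z$,
\begin{subequations}
\begin{align}
\|L\xi\|_{\Pi_+}^2&\leq\|\xi\|^2/\underline r,\label{eq:gain}\\
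\|Fz\|_{\Pi_+}^2&\leq\|z\|_\Pi^2/(1+\mu),\label{eq:decay}\\
\|Fz\|_{\Pi_+}^2&\leq\|z\|_\Pi^2-z\T T_{ii,k}z.\label{eq:margin}
\end{align}
\end{subequations}
\end{proposition}

\begin{proof}
Each inequality is an instance of \eqref{eq:key}. For \eqref{eq:gain}, take $(a,b,c)=(0,0,\xi)$.

For \eqref{eq:decay}, take $(a,b,c)=(z,\mu Fz,\mu CFz)$. Because $H+LC=I$, we obtain
\[
(1+\mu)^2\|Fz\|_{\Pi_+}^2\leq\|z\|_\Pi^2+\mu^2\big(1/\underline q+\bar c^2/\underline r\big)\|Fz\|^2
\leq\|z\|_\Pi^2+\mu\|Fz\|_{\Pi_+}^2,
\]
and $(1+\mu)^2-\mu\geq1+\mu$.

For \eqref{eq:margin}, take $c=N^{-1}G\T\Pi z$, $a=z-Gc$ and $b=0$. Because $FG=L$, we obtain
\[
\|Fz\|_{\Pi_+}^2\leq\|z\|_\Pi^2-2c\T G\T\Pi z+c\T Nc=\|z\|_\Pi^2-z\T T_{ii,k}z.\qedhere
\]
\end{proof}

The remaining assumptions concern the nonlinearity, the coupling, and the noise.

\begin{assumption}\label{as:remainder}
For some $\epsilon_\phi,\epsilon_\varphi,\delta_\phi,\delta_\varphi>0$ and all $k$,
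\[
\|\phi_k\|\leq\epsilon_\phi\|e_{k|k}\|^2\ \text{ if }\|e_{k|k}\|\leq\delta_\phi,\qquad
\|\varphi_k\|\leq\epsilon_\varphi\|e_{k|k-1}\|^2\ \text{ if }\|e_{k|k-1}\|\leq\delta_\varphi.
\]
\end{assumption}

\begin{assumption}\label{as:coupling}
For all $k\geq1$, with $T_k=\mathrm{diag}\{T_{11,k},\ldots,T_{nn,k}\}$,
\[
F_{o,k}\T\Pi_{k|k}F_{o,k}+F_{o,k}\T\Pi_{k|k}F_{d,k}+F_{d,k}\T\Pi_{k|k}F_{o,k}<\tfrac12T_k.
\]
As in \cite{li}, this presupposes that each $F_{ii,k}$ is invertible, so that \eqref{eq:T} is defined.
\end{assumption}

\begin{assumption}\label{as:noise}
For all $k$, $\|w_k\|\leq\bar w$ and $\|v_k\|\leq\bar v$.
\end{assumption}

\begin{theorem}\label{thm}
Let Assumptions \ref{as:smooth}--\ref{as:noise} hold for the process \eqref{eq:model} and the filter \eqref{eq:filter}--\eqref{eq:riccati}. Then the estimation error is locally ISS. More precisely, there are $\delta_0,\delta_1,K>0$ and $\lambda\in(0,1)$, depending only on $n$ and the constants in Assumptions \ref{as:bounds} and \ref{as:remainder}, such that $\|e_{0|0}\|<\delta_0$ and $\bar w+\bar v\leq\delta_1$ imply
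\begin{equation}\label{eq:iss}
\|e_{k|k}\|\leq\sqrt{\bar p/\underline p}\;\lambda^k\|e_{0|0}\|+\frac{K\sqrt{\bar p}}{1-\lambda}\,(\bar w+\bar v),\qquad k\geq0.
\end{equation}
\end{theorem}

\begin{proof}
Write $\|z\|_k=\|z\|_{\Pi_{k|k}}$, so that $\sqrt{\underline p}\,\|z\|_k\leq\|z\|\leq\sqrt{\bar p}\,\|z\|_k$. Put $u_k=\|e_{k|k}\|_k$ and $d=\bar w+\bar v$.

First, $F_k$ is a contraction in these norms. Applying Assumption \ref{as:coupling}, and then \eqref{eq:margin} and \eqref{eq:decay} summed over $i$, gives
\begin{equation}\label{eq:contraction}
\|F_kz\|_k^2\leq\|F_{d,k}z\|_k^2+\tfrac12z\T T_kz
\leq\tfrac12\|F_{d,k}z\|_k^2+\tfrac12\|z\|_{k-1}^2\leq\rho^2\|z\|_{k-1}^2,
\end{equation}
where $\rho=\sqrt{(2+\mu)/(2+2\mu)}<1$.

Next, we bound the other terms of \eqref{eq:error}. Assumption \ref{as:bounds} gives $\|A_{k-1}\|\leq n\bar a$ and, since $C_k$ is block diagonal, $\|C_k\|\leq\bar c$. Let $m=1+n\bar a+\epsilon_\phi$ and $\eta=\min\{1,\delta_\phi,\delta_\varphi/(2m)\}$. Write $s=\|e_{k-1|k-1}\|$ and suppose that $s,d\leq\eta$. Then $(s+d)^2\leq2(s^2+d)$, and Assumptions \ref{as:remainder} and \ref{as:noise} give, in turn,
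\begin{align*}
\|\omega_k\|&\leq\epsilon_\phi s^2+d\leq m(s^2+d),\\
\|e_{k|k-1}\|&\leq n\bar as+\epsilon_\phi s^2+d\leq m(s+d)\leq\delta_\varphi,\\
\|\xi_k\|&\leq(\bar cm+2\epsilon_\varphi m^2+1)(s^2+d).
\end{align*}
Summing \eqref{eq:gain} over $i$ shows that $\|L_k\xi_k\|_k\leq\sqrt{n/\underline r}\,\|\xi_k\|$. Hence \eqref{eq:error}, \eqref{eq:contraction} and the triangle inequality yield
\begin{equation}\label{eq:scalar}
u_k\leq\rho u_{k-1}+K(s^2+d),\qquad
K=m/\sqrt{\underline p}+\sqrt{n/\underline r}\,(\bar cm+2\epsilon_\varphi m^2+1).
\end{equation}

Finally, choose
\[
\lambda=\frac{1+\rho}{2},\quad
\varepsilon=\min\Big\{\frac{\eta}{\sqrt{\bar p}},\frac{\lambda-\rho}{K\bar p}\Big\},\quad
\delta_0=\varepsilon\sqrt{\underline p},\quad
\delta_1=\min\Big\{\eta,\frac{(1-\lambda)\varepsilon}{K}\Big\}.
\]
Then $u_0\leq\varepsilon$. If $u_{k-1}\leq\varepsilon$, then $s\leq\eta$ and $Ks^2\leq K\bar p\,u_{k-1}^2\leq(\lambda-\rho)u_{k-1}$, so \eqref{eq:scalar} gives
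\[
u_k\leq\lambda u_{k-1}+Kd\leq\varepsilon.
\]
By induction, this holds for every $k\geq1$. Therefore $u_k\leq\lambda^ku_0+Kd/(1-\lambda)$, and \eqref{eq:iss} follows.
\end{proof}

\begin{rmk}
The constants $\underline a$, $\underline c$, $\bar q$ and $\bar r$ are not used, and the rate $\lambda$ depends only on $\bar p$, $\underline q$, $\underline r$ and $\bar c$. In Assumption \ref{as:coupling}, the bound ``$<\frac12T_k$'' may be relaxed to ``$\leq\theta T_k$'' for any fixed $\theta\in[\frac12,1)$. Then \eqref{eq:contraction} gives $\rho^2=\theta+(1-\theta)/(1+\mu)$, and the rest of the proof is unchanged.
\end{rmk}

\begin{rmk}
If $f$ and $h$ are also affine, then $\phi_k=0$ and $\varphi_k=0$, so $u_k\leq\rho u_{k-1}+Kd$ for all $s$ and $d$. In that case \eqref{eq:iss} holds for every initial error and every noise bound.
\end{rmk}

\section*{Examples}

In this section, two examples clarify how Theorem \ref{thm} relates to the statement and the proof in \cite{li}. The proof above does not rely on them.

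\subsection*{Case study I: the initial error and the noise must be small}

The statement in \cite{li} restricts the initial error but displays no restriction on $\bar w$ and $\bar v$. Its Lyapunov inequality, however, is derived only for errors in a small ball, and large noise can drive the error out of that ball. The following example shows that no proof can avoid this restriction.

Take one scalar subsystem with
\[
f(x)=x,\qquad h(x)=6x-5\sin x,\qquad Q=1,\qquad R=2,\qquad P_{0|0}=1.
\]
With $S_k=P_{k-1|k-1}+1$, the recursion \eqref{eq:riccati} becomes
\[
L_k=\frac{S_kC_k}{S_kC_k^2+2},\qquad F_k=\frac{2}{S_kC_k^2+2},\qquad
P_{k|k}=\Big(\frac1{S_k}+\frac{C_k^2}{2}\Big)^{-1}.
\]
Since $1\leq h'\leq11$, we have $2/123\leq P_{k|k}\leq2$, $F_k>0$ and $L_k>0$. Thus $T_k>0$, while $F_{o,k}=0$. Moreover, $\phi_k=0$ and $|h''|\leq5$. Assumptions \ref{as:smooth}--\ref{as:coupling} therefore hold along every trajectory, with the same constants.

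Let $x_0=\hat x_{0|0}=0$ and $w_0=2\pi$, and let all other noise terms vanish. Then $x_k=2\pi$ for $k\geq1$. If $P_{k-1|k-1}=1$ and $\hat x_{k-1|k-1}\in2\pi\mathbb{Z}$, then $C_k=1$, $L_k=\frac12$, $P_{k|k}=1$, and
\[
\hat x_{k|k}=\hat x_{k-1|k-1}+3(2\pi-\hat x_{k-1|k-1})\in2\pi\mathbb{Z}.
\]
By induction, $e_{k|k}=2\pi(-2)^k$ for $k\geq1$. The error diverges although $e_{0|0}=0$ and the noise is bounded. The choice $x_0=2\pi$, $\hat x_{0|0}=0$ with no noise produces the same sequence, so the restriction on the initial error is necessary as well.

\subsection*{Case study II: the gain can be nearly singular}

In the proof of Proposition 2 of \cite{li}, the decay rate comes from an inequality $GRG\T\geq\sigma I$, with $G$ as in \eqref{eq:T} and with $\sigma>0$ determined by $n$ and the constants of Assumption \ref{as:bounds}. It is deduced from a lower bound on $\|L_{i,k}\|$, which controls only the largest singular value of the gain.

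To see that no such $\sigma$ exists in general, take $n=1$, $f(x)=x/2$ on $\mathbb{R}^2$, $h(x)=\mathrm{diag}\{1,t\}x$ with $0<t\leq1$, and $Q=R=P_{0|0}=I$. All the filter matrices are diagonal. With $S_k=P_{k-1|k-1}/4+I$,
\[
P_{k|k}=(S_k^{-1}+C_k^2)^{-1},\qquad F_k=\tfrac12(I+C_k^2S_k)^{-1},\qquad G=2C_kS_k.
\]
Induction gives $I\leq S_k\leq\frac43I$ and $\frac12I\leq P_{k|k}\leq\frac43I$. Also $F_{o,k}=0$ and $T_k>0$. Hence Assumptions \ref{as:smooth}--\ref{as:coupling} hold with constants independent of $t$, yet the second diagonal entry of $GRG\T$ is at most $64t^2/9$. Inequality \eqref{eq:decay} is unaffected, because it uses $H$ and $L$ together through $H+LC=I$.

\section*{Conclusions}

Under the five assumptions of Li et al \cite{li}, we proved an exponential input-to-state bound for the DEKF when the initial error and the noise are sufficiently small. The estimates for the gain, the local decay, and the coupling are three instances of inequality \eqref{eq:key}, and the nonlinear part of the proof is a scalar induction. An example showed that neither smallness condition can be removed under these assumptions.

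\renewcommand\refname{Literature Cited}
\begin{thebibliography}{99}

\bibitem{farina}
Farina M, Carli R. Partition-based distributed Kalman filter with plug and play features. arXiv:1507.06820, 2015.

\bibitem{hu}
Hu Z, Chen B, Wang J, Ho DWC, Zhang WA, Yu L. Stability analysis of distributed estimators for large-scale interconnected systems: time-varying and time-invariant cases. arXiv:2411.06380, 2024.

\bibitem{li}
Li X, Law AWK, Yin X. Partition-based distributed extended Kalman filter for large-scale nonlinear processes with application to chemical and wastewater treatment processes. arXiv:2404.06738, 2024.

\bibitem{liyin}
Li X, Yin X. Approximating arrival costs in distributed moving horizon estimation: a recursive method. arXiv:2406.05966, 2024.

\bibitem{deyst}
Deyst J, Price C. Conditions for asymptotic stability of the discrete minimum-variance linear estimator. \emph{IEEE Trans Autom Control}. 1968;13(6):702--705.

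\bibitem{reif}
Reif K, G\"unther S, Yaz E, Unbehauen R. Stochastic stability of the discrete-time extended Kalman filter. \emph{IEEE Trans Autom Control}. 1999;44(4):714--728.

\bibitem{rapp}
Rapp K, Nyman PO. Stability properties of the discrete-time extended Kalman filter. \emph{IFAC Proceedings Volumes}. 2004;37(13).

\bibitem{jiang}
Jiang ZP, Wang Y. Input-to-state stability for discrete-time nonlinear systems. \emph{Automatica}. 2001;37(6):857--869.

\bibitem{bucy}
Bucy RS, Joseph PD. \emph{Filtering for Stochastic Processes with Applications to Guidance}. Interscience; 1968.

\bibitem{jazwinski}
Jazwinski AH. \emph{Stochastic Processes and Filtering Theory}. Academic Press; 1970.

\bibitem{rawlings}
Rawlings JB, Quah T, M\"uller MA. On asymptotic stability of the time-varying Kalman filter for unstabilizable linear systems: an optimization perspective. arXiv:2609.18925, 2026.

\bibitem{anderson}
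Anderson BDO, Moore JB. Detectability and stabilizability of time-varying discrete-time linear systems. \emph{SIAM J Control Optim}. 1981;19(1):20--32.

\bibitem{bonnabel}
Bonnabel S, Slotine JJ. A contraction theory-based analysis of the stability of the extended Kalman filter. arXiv:1211.6624, 2012.

\end{thebibliography}
\end{document}
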